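# The Worth of a Functional Graphical Model: Sharp Limits on Beating the Best Design in the Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest approach to offline data-driven optimization (DDO) is to return the best design in the dataset. Kuba et al. (2024) argued that knowing the objective's functional graphical model (FGM) can save exponentially many samples over this approach. In this paper, we determine how large a saving can be guaranteed, for uniformly sampled binary designs. We compare an optimizer holding $n$ labeled designs with the best of $N$ random designs. On graphs of bounded degree, the minimax regret is of order $(\log N)/\sqrt n$, with no dependence on the dimension or the size of the function class. Thus $n$ samples with structure are worth $e^{\Theta(\sqrt n)}$ samples without it. In dimension $d$, a constant fraction of the best-of-$N$ gain is attainable exactly up to $\log N\asymp n/\sqrt{\min\{n,\log(d/n)\}}$, on every graph of bounded degeneracy. We further show that both graph conditions are necessary. In particular, there are objectives with cliques of size two on which no method improves on the best design in the dataset by more than a factor $1+o(1)$. All our lower bounds hold with noiseless labels.

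## 1 INTRODUCTION

Suppose that a laboratory has assayed a thousand random variants of a long DNA sequence and must now propose one more. It can resubmit its best variant, or it can fit a surrogate model and optimize it. Kuba et al. (2024) introduced *functional graphical models* (FGMs) to explain why the second option can be better. If the objective is a sum of terms over small cliques of variables, good settings of different cliques can be recombined. Their regret bound therefore asks for coverage only within cliques, and they conclude that the two options can differ exponentially in sample size.

That bound grows linearly with the number of cliques. For a standardized objective on a sparse graph, it is informative only once samples outnumber variables. With fewer samples the objective cannot, in general, be predicted better than by a constant, and its optimum is out of reach. The best design in the dataset is still available, however, and is still the baseline to beat. This leaves a quantitative question: *how many random designs are $n$ samples and an FGM guaranteed to be worth?*

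We find that the answer is governed by the maximum degree and the degeneracy of the graph, and that clique size does not determine it. The table gives the worst case over any graph family with unboundedly many vertices. The regret column is for $C\log^2n\le\log N\le n$.

| Family of FGMs | Regret against best-of-$N$ | Fraction of best-of-$N$ gain |
|---|---|---|
| Bounded degree | $\asymp(\log N)/\sqrt n$ | $\asymp\min\{1,n^{1/4}/\sqrt{\log N}\}$ |
| Unbounded degree, bounded degeneracy | $\sqrt{\log N}$, up to a factor $O(\log^{5/2}n)$ | $\asymp\min\{1,n^{1/4}/\sqrt{\log N}\}$ |
| Unbounded degeneracy | $\gtrsim\sqrt{\log N}/\log^{5/2}n$ | $\lesssim\sqrt{\log n/\log N}$ |

We make three contributions. First, we give a regret bound for DDO with FGMs that is logarithmic in coverage and has no complexity term. Second, we prove a matching lower bound and find the exact effect of the dimension. The hard objectives are additive and use their own hidden variables to imitate label noise. Lastly, we construct examples showing that neither condition on the graph can be relaxed.

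## 2 RELATED WORK

Our question touches three lines of work.

**Model-Based Optimization.** The closest result is Theorem 2 of Kuba et al. (2024), which also underlies Cliqueformer (Kuba, Abbeel and Levine, 2024). For chains with summed rewards, Jia et al. (2025) prove guarantees under local coverage, paying for the logarithmic size of the reward class. Lyu et al. (2026) and Qian et al. (2026) study which kind of surrogate accuracy suffices for optimization. Our guarantees hold when no accurate surrogate can be learned. Gupta and Rusmevichientong (2021) study a related small-data regime for linear programs, starting from a noisy estimate of each coefficient.

**Best-of-$N$ Benchmarks.** Rosenfeld et al. (2018) ask a learner to select a near-best element of a fresh sample, and show that this is equivalent to learning the objective. Our optimizer may output any design, which separates the two tasks. For an unstructured reward model with root mean squared error $\varepsilon$, Huang et al. (2025) show that the optimal regret against policies of coverage $N$ is of order $\varepsilon\sqrt N$. We obtain $(\log N)/\sqrt n$ even when $\varepsilon$ must remain constant.

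**Techniques.** Our upper bounds use the head–tail description of Rademacher sums (Montgomery-Smith, 1990) and sparse approximation (Cohen et al., 2009). Our rounding step is in the spirit of algorithms that beat a random assignment (Barak et al., 2015). Our lower bounds use soft covering (Wyner, 1975), the information bound on selection bias (Russo and Zou, 2016), and moment matching (Cai and Low, 2011). To our knowledge, the resulting rates and the classification of graphs are new.

## 3 PRELIMINARIES

Let $p$ be uniform on $\mathcal X=\{\pm1\}^d$. This is the binary case of the example that Kuba et al. use to exhibit their exponential gap. An algorithm knows a graph $\mathcal G$ on $[d]$. It receives independent $x^1,\dots,x^n\sim p$ with exact labels $y^j=f(x^j)$ and outputs a possibly random design $\hat x$.

The graph is an FGM of $f$ if, for all non-adjacent $i\ne j$, $f$ is the sum of a function not depending on $x_i$ and one not depending on $x_j$. Equivalently, no monomial $\chi_S(x)=\prod_{i\in S}x_i$ of $f$ contains two non-adjacent variables. With $\mathcal S$ the set of nonempty cliques, we study the standardized objectives
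$$\mathcal F_{\mathcal G}=\Big\{f=\sum_{S\in\mathcal S}w_S\chi_S:\ \tfrac12\le\|w\|_2\le1\Big\}.$$

A policy $\pi$ has value $J(\pi)=\mathbb E_\pi f$, so $J(p)=0$. The naïve approach with $N\ge2$ samples has value $B_N(f)=\mathbb E\max_{j\le N}f(x^j)$. Its policy satisfies $\pi/p\le N$, and hence $\mathrm{KL}(\pi\|p)\le\log N$. We define
$$\mathrm{Reg}_{\mathcal G}(n,N)=\inf_{\hat x}\sup_{f\in\mathcal F_{\mathcal G}}\big[B_N(f)-\mathbb Ef(\hat x)\big],\qquad \mathrm{Rat}_{\mathcal G}(n,N)=\sup_{\hat x}\inf_{f\in\mathcal F_{\mathcal G}}\frac{\mathbb Ef(\hat x)}{B_N(f)}.$$
Hardness on a subgraph implies hardness on $\mathcal G$, since an algorithm can simulate irrelevant variables.

**Notation.** The *degeneracy* of $\mathcal G$ is the least $D$ for which some vertex ordering gives each vertex at most $D$ earlier neighbors. It equals the largest minimum degree of a subgraph, and is at most the maximum degree $\Delta$. We put $q=2^D$ and $\kappa=(D+1)2^D$. We write $f_U=\sum_{S\subseteq U}w_S\chi_S$, use $\|f\|$ for the $L^2(p)$ norm, and let $\mathrm{clip}$ be the projection onto $[-1,1]$. The constants $c,C>0$ are absolute unless stated otherwise.

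## 4 SPARSE FGMs ENABLE DIMENSION-FREE OPTIMIZATION

In this section, we present two guarantees, which Section 5 shows to be optimal. All proofs are in Appendix B.

### 4.1 Regret Guarantees

Most coefficients of $f$ are too small to estimate, but the sign of each can be guessed slightly better than at random. The next lemma collects all these small advantages in one design.

**Lemma 1 (Rounding).** *Let $\mathcal G$ have degeneracy at most $D$. For every $s\in[-1,1]^{\mathcal S}$, there is a random design $x$ with $\mathbb E\chi_S(x)=s_S/\kappa$ for all $S\in\mathcal S$.*

Algorithm 1 maximizes the surrogate where it detects large coefficients, and uses Lemma 1 elsewhere.

> **Algorithm 1** (three batches of size $n$, $\theta=8/\sqrt n$, and a constant $K>1$)
>
> 1. Add independent $\mathcal N(0,1)$ noise to the labels of batch 2. For each batch $b$, compute $\hat w^{(b)}_S=\frac1n\sum_jy^j\chi_S(x^j)$.
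> 2. Let $H=\{S:|\hat w^{(1)}_S|\ge2K\theta\}$, and let $W$ be the union of its members. Let $\mathcal R$ be the set of cliques containing a vertex in or adjacent to $W$.
> 3. Let $\hat x_W$ be a uniformly random maximizer of $\sum_{S\subseteq W}\hat w^{(2)}_S\chi_S$.
> 4. Set $s_S=0$ on $\mathcal R$ and $s_S=\mathrm{clip}(\hat w^{(3)}_S/\theta)$ elsewhere. Take the remaining coordinates of $\hat x$ from Lemma 1.

**Theorem 1 (Dimension-free regret).** *Let $\mathcal G$ have maximum degree at most $\Delta$. For a suitable $K=K(\Delta)$, every $f\in\mathcal F_{\mathcal G}$ and every policy $\pi$, Algorithm 1 satisfies*
$$J(\pi)-\mathbb Ef(\hat x)\le C_\Delta\,\frac{1+\mathrm{KL}(\pi\|p)}{\sqrt n}.$$
*In particular, $\mathrm{Reg}_{\mathcal G}(n,N)\le C_\Delta(\log N)/\sqrt n$ for $n\ge3$.*

**Coverage term.** Since $\mathrm{KL}(\pi\|p)\le d\log2$, the theorem recovers the order $d/\sqrt n$ of Kuba et al. against the optimal design. The same output also comes within $o(1)$ standard deviations of every policy of coverage $e^{o(\sqrt n)}$.

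**Statistical complexity term.** There is none, not even $\log d$. Almost all of the detected coefficients may be false positives. The proof shows that their cost is quadratic in the true coefficients nearby, and that Step 4 repays it.

### 4.2 Ratio Guarantees

A multiplicative guarantee needs only bounded degeneracy, and it improves when the dimension is moderate. Let
$$\Lambda=\min\{n,\log(e+d/n)\},\qquad T=n/\sqrt\Lambda.$$

**Theorem 2 (Fraction of the naïve gain).** *If $\mathcal G$ has degeneracy at most $D$ and $n\ge C_D$, then for all $N\ge2$,*
$$\mathrm{Rat}_{\mathcal G}(n,N)\ge c_D\min\big\{1,\sqrt{T/\log N}\big\}.$$

Sparse regression can remove about $n/\Lambda$ large coefficients from the labels. The threshold $T$ is the geometric mean of that number and $n$.

## 5 LIMITS OF DDO WITH FGMs

We now present our main results. Neither rate above can be improved, and neither assumption on the graph can be dropped.

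### 5.1 A Lower Bound for Every Graph

**Theorem 3 (Optimality of the rates).** *Let $n\ge C$, and let $\mathcal G$ be any graph on $d\ge Cn$ vertices.*

*(a) If $2\le N\le2^d$, then $\mathrm{Rat}_{\mathcal G}(n,N)\le C\min\{1,\sqrt{T/\log N}\}$.*

*(b) If $Cn(\log\Lambda)/\Lambda\le\log N\le n$, then $\mathrm{Reg}_{\mathcal G}(n,N)\ge c(\log N)/\sqrt n$.*

For large $d$, the range in (b) is $C\log n\le\log N\le n$.

The hard objective is a weak signal spread over many variables, plus a *mask*. The mask spells out the binary digits of uniform random numbers, using variables at unknown positions. To the learner it looks like independent label noise. It is bounded, however, so even optimizing it perfectly earns little. The best of $N$ designs collects the weak signal, while the learner largely cannot.

### 5.2 Assumptions on the Graph

On a graph of bounded degeneracy, ignoring the data and sampling from $p$ gives regret $O(\sqrt{\log N})$, by Lemma 2 below. If a single vertex has very large degree, the data improve this by at most a polylogarithmic factor.

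**Theorem 4 (Bounded degree is necessary).** *Let $n\ge C$, and let $\mathcal G$ have a vertex of degree at least $e^n$. If $C\log^2n\le\log N\le n$, then*
$$\mathrm{Reg}_{\mathcal G}(n,N)\ge c\,\frac{\sqrt{\log N}}{\log^{5/2}n}.$$

Here the hub selects between two additive functions with nearly identical label distributions but different maxima.

Large degeneracy removes the advantage altogether. Let $\mu_N=(1+o(1))\sqrt{2\log N}$ be the expected maximum of $N$ independent standard normals.

**Theorem 5 (Bounded degeneracy is necessary).** *Let $\mathcal G$ have degeneracy $D$. There is a prior on $\mathcal F_{\mathcal G}$ under which, for $n\le D/8$ and $2\le N\le e^{D/32}$, every algorithm satisfies*
$$\mathbb Ef(\hat x)\le\Big(1+C\sqrt{\tfrac{n+\log N}{D}}\Big)\frac{\sqrt{2\log2n}}{\mu_N}\,\mathbb EB_N(f).$$

Taking $N=n$ shows that the best design in the dataset is Bayes optimal up to a factor $1+o(1)$ whenever $1\ll n\ll D$. The prior consists of sums of terms $w_{ab}x_ax_b$ over a bipartite subgraph. Its cliques have size at most two, its terms are uncorrelated, and every policy has clique-wise coverage at most $4$. These are ideal conditions in the analysis of Kuba et al., yet they give no advantage at these sample sizes.

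**Summary.** Letting $d\to\infty$ gives $\Lambda=n$ and $T=\sqrt n$. Theorems 1–5 then yield the table in Section 1.

## 6 CONCLUSION

We determined how far an FGM can take an offline optimizer beyond the best design in its dataset. For a constant fraction of the gain, and uniformly in the dimension, $n$ samples are worth $e^{\Theta(\sqrt n)}$ random designs on families of bounded degeneracy. On every other family they are worth at most polynomially many. The additive rate $(\log N)/\sqrt n$ holds exactly on families of bounded degree.

Our upper bounds assume uniform binary inputs and standardized labels. Their constants are exponential in the degree or degeneracy, and we do not claim computational efficiency. Correlated inputs, and the smallest degree at which Theorem 4 takes effect, remain open.

## A Auxiliary Facts

Call $Z$ *$v$-subgaussian* if $\mathbb Ee^{sZ}\le e^{vs^2/2}$ for all real $s$. Throughout, $\zeta,\zeta'$ denote fresh standard normal variables or vectors.

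**F1 (Donsker–Varadhan).** For $\lambda>0$, $\mathbb E_PZ\le\lambda\log\mathbb E_Qe^{Z/\lambda}+\lambda\,\mathrm{KL}(P\|Q)$. Hence $|\mathbb E_PZ|\le\sqrt{2v\,\mathrm{KL}(P\|Q)}$ if $Z$ is $v$-subgaussian under $Q$.

**F2 (Vershynin, 2018, Theorem 4.6.1).** Let an $M\times k$ matrix have independent isotropic rows whose unit projections are $q$-subgaussian. With probability at least $1-2e^{-t^2}$, its singular values lie in $\sqrt M\pm Cq(\sqrt k+t)$.

**F3 (Smoothing).** Write $\mathsf h$ for differential entropy and $\mathrm{Fi}$ for Fisher information. For independent $X,Y$, we have $\mathrm{Fi}(X+Y)^{-1}\ge\mathrm{Fi}(X)^{-1}+\mathrm{Fi}(Y)^{-1}$ and $\mathsf h(X+\tau\zeta)-\mathsf h(X)\le\tau^2\mathrm{Fi}(X)/2$ (Stam, 1959). Let $U_m$ be a sum of $m$ independent uniforms on $[-1,1]$. Since $\mathrm{Fi}(U_3)<\infty$, we get $\mathrm{Fi}(U_m)\le C/m$ for $m\ge3$. The density of $U_m$ is log-concave, so it is unimodal and at most $(\mathrm{Var}\,U_m)^{-1/2}=\sqrt{3/m}$.

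**F4 (Comparison).** The expected maximum of a centered Gaussian vector is monotone in the variances of its increments (Sudakov–Fernique). For independent symmetric vectors $\xi_a$ and deterministic vectors $h_a(z)$, symmetrization and contraction give
$$\mathbb E\max_z\sum_a\big(|\langle\xi_a,h_a(z)\rangle|-\mathbb E|\langle\xi_a,h_a(z)\rangle|\big)\le2\,\mathbb E\max_z\sum_a\langle\xi_a,h_a(z)\rangle.$$

**Lemma 2.** *Order the vertices so that each has at most $D$ earlier neighbors. Then $g=\sum_{S\in\mathcal S}v_S\chi_S$ is $q\|v\|_2^2$-subgaussian. If $U$ is an initial segment and $g_U=0$, this also holds conditionally on $x_U$.*

*Proof.* Group the terms by their last vertex, so $g=\sum_ix_ig_i(x_{<i})$. Each group has at most $q$ terms, so $\sum_i\|g_i\|_\infty^2\le q\|v\|_2^2$. Integrate out the variables in reverse order, using $\cosh z\le e^{z^2/2}$. ∎

**Lemma 3.** *(a) Let $u$ be a centered Gaussian process on $\mathcal X$ with unit variance and covariance $\Gamma$. If $\Gamma(x,x')$ is $(1/M)$-subgaussian for independent $x,x'\sim p$, then $\mathbb EB_N(u)\ge(1-2\sqrt{(\log N)/M})\,\mu_N$.*

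*(b) Let $f$ be centered. Suppose that fixing $k$ variables turns $f$ into $a+u$, with $a\ge0$ and $u$ centered. If $N\ge2^{4k+4}$, then $B_N(f)\ge(1-4N^{-3/4})\big(a+B_{\lfloor\sqrt N\rfloor}(u)\big)$.*

*Proof.* (a) Let $\rho=\max\{0,\max_{j<l}\Gamma(x^j,x^l)\}$, so $\mathbb E\rho\le2\sqrt{(\log N)/M}$. Given the designs, F4 bounds the expected maximum below by $\sqrt{1-\rho}\,\mu_N\ge(1-\rho)\mu_N$.

(b) Among the first $N-1$ designs, the number in the given subcube has mean at least $N^{3/4}\ge2\sqrt N$. By Chebyshev's inequality, it is below $\sqrt N$ with probability at most $4N^{-3/4}$. In that case select design $N$, which has mean zero. Otherwise select the best of the first $\lfloor\sqrt N\rfloor$ designs in the subcube. ∎

We also use that $B_N(u+g)\ge B_N(u)$ when $g$ is centered and depends on different variables from $u$.

## B Omitted Proofs Of Our Results

### B.1 Proof of Lemma 1, and a Clipping Lemma

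*Proof of Lemma 1.* Properly color $\mathcal G$ with $D+1$ colors. Give the cliques with a common last vertex distinct numbers in $[q]$. Choose a color and a number uniformly, and select the cliques with that number whose last vertex has that color. Each clique is selected with probability $1/\kappa$. The selected cliques $S_i$ have distinct last vertices $i$, which form an independent set $I$.

Draw $x_{-I}$ uniformly. For $i\in I$, put $x_i=\eta_i\chi_{S_i\setminus i}(x)$, where the $\eta_i$ are independent signs with means $s_{S_i}$. Then $\chi_{S_i}(x)=\eta_i$.

Any other clique $S$ meets $I$ at most once. If it misses $I$, then $\mathbb E\chi_S=0$. If it contains $i\in I$, then $\chi_S=\eta_i\chi_{S\triangle S_i}$, where $S\triangle S_i$ is nonempty and misses $I$. Again the mean is zero. ∎

Define $\psi_S=\min\{|w_S|,w_S^2/\theta\}$ and $\Psi_\theta=\sum_S\psi_S$.

**Lemma 4 (Clipping).** *Fix $\theta>0$ and $\tilde f=\sum_{S\in\mathcal S}\tilde w_S\chi_S$. Put $r=f-\tilde f$, $\beta=\|r\|/(\theta\sqrt n)$, and*
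$$s_S=\mathrm{clip}\Big(\theta^{-1}\big(\tilde w_S+\tfrac1n\textstyle\sum_jr(x^j)\chi_S(x^j)\big)\Big).$$
*Then $\sum_Sw_S\mathbb Es_S\ge-\sqrt\kappa\,\beta\|w\|_2$. If $\beta\le1/8$, then for every $\mathcal A\subseteq\mathcal S$,*
$$\sum_{S\in\mathcal A}w_S\mathbb Es_S\ge\tfrac14\sum_{S\in\mathcal A}\psi_S-\kappa\theta.$$

*Proof.* Let $i$ be the last vertex of $S$, and let $r_i$ collect the terms of $r$ that contain $i$. Then $s_S=\mathrm{clip}((w_S+A_S+\xi_S)/\theta)$. Here $A_S$ is the centered empirical mean of $r_i\chi_S$, and $\xi_S$ is the empirical mean of $(r-r_i)\chi_S$.

Flipping $x_i$ in all samples shows that $\xi_S$ is symmetric. Also $\mathbb E\xi_S^2\le\beta^2\theta^2$ and $\mathbb EA_S^2\le\|r_i\|^2/n$. Put $e_S=\mathbb E|A_S|/\theta$. Then $e_S\le\beta$. Moreover $\sum_Se_S^2\le\kappa\beta^2$, because $\sum_i\|r_i\|^2\le(D+1)\|r\|^2$ and each vertex is last in at most $q$ cliques.

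The function $\varphi(z)=\mathbb E\,\mathrm{clip}((z+\xi_S)/\theta)$ is odd and nondecreasing. Since clip is 1-Lipschitz,
$$w_S\mathbb Es_S\ge w_S\varphi(w_S)-|w_S|e_S.$$
Cauchy–Schwarz now gives the first claim.

If $\beta\le1/8$, the slope of $\varphi$ on $[0,\theta/2]$ is at least $\mathbb P(|\xi_S|<\theta/2)/\theta\ge15/(16\theta)$. Thus $w_S\varphi(w_S)\ge\frac38\psi_S$. We also have $|w_S|e_S\le\psi_S/8+2\theta e_S^2$: use $e_S\le1/8$ when $|w_S|>\theta$, and AM–GM otherwise. Sum over $\mathcal A$. ∎

### B.2 Proof of Theorem 1

Take $D=\Delta$, so that Lemma 2 applies to every ordering. Each vertex lies in at most $q$ cliques. The constants $C_1,C_2,c_1$ below depend only on $\Delta$. Put $\phi_S=\min\{\theta,w_S^2/\theta\}\le\psi_S$ and $\phi(\mathcal A)=\sum_{S\in\mathcal A}\phi_S$. In each batch, $\mathbb E(\hat w_S-w_S)^2\le2/n\le\theta^2$.

In Steps 1–3 we condition on batch 1. Let $U$ be the set of vertices of $W$ that lie in a clique with $|w_S|>\theta$. Then $\theta|U|\le(\Delta+1)\phi(\mathcal R)$.

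**Step 1: terms inside $U$.** Replacing $\hat x_U$ by a maximizer of $f_U$ cannot increase the surrogate. This affects at most $q|U|$ terms. Those not inside $U$ meet $W\setminus U$, so they have $|w_S|\le\theta$. Therefore
$$\mathbb Ef_U(\hat x)\ge\max f_U-4q\theta|U|.$$

**Step 2: other terms inside $W$.** Let $g$ collect all terms of $f$ that meet $W\setminus U$. Then $\|f_W-f_U\|^2\le\|g\|^2\le\theta\phi(\mathcal R)$.

Let $Q$ be the experiment in which batch 2 is labeled by $f-g$ plus the added noise. The divergence of the true experiment from $Q$ is $n\|g\|^2/2$. Under $Q$, flipping a data column $i\in W\setminus U$ preserves the law of the data and reflects the set of maximizers in coordinate $i$. So, under $Q$, $\hat x_{W\setminus U}$ is uniform given $\hat x_U$. By Lemma 2 and F1,
$$|\mathbb E(f_W-f_U)(\hat x)|\le\sqrt{qn}\,\|g\|^2\le8\sqrt q\,\phi(\mathcal R).$$

**Step 3: remaining terms.** The vectors $\hat x_W$ and $\hat x_{-W}$ are independent. If $S$ meets both $W$ and its complement, then $S\setminus W\in\mathcal R$, so $\mathbb E\chi_S(\hat x)=0$. Lemmas 1 and 4, with $\tilde f=0$, give
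$$\mathbb E(f-f_W)(\hat x)\ge\phi(\mathcal S\setminus\mathcal R)/(4\kappa)-\theta.$$
Adding the three steps, the conditional value is at least $\max f_U+\phi(\mathcal S)/(4\kappa)-C_1\phi(\mathcal R)-\theta$.

**Step 4: averaging over batch 1.** Let $H_1=\{S\in H:|w_S|\ge K\theta\}$. Its members lie inside $U$. By Chebyshev's inequality, each clique belongs to $H\setminus H_1$ with probability at most $K^{-2}$. A member of $H$ puts at most $C_2$ cliques into $\mathcal R$, and at most $C_2$ cliques can put a given clique there. Hence $\mathbb E\phi(\mathcal R)\le C_2\theta\,\mathbb E|H_1|+C_2K^{-2}\phi(\mathcal S)$, and
$$\mathbb Ef(\hat x)\ge\mathbb E\big[\max f_U-C_1C_2\theta|H_1|\big]+\Big(\frac1{4\kappa}-\frac{C_1C_2}{K^2}\Big)\phi(\mathcal S)-\theta.\tag{1}$$

**Step 5: the comparator.** Let $F_\lambda(g)=\lambda\log\mathbb E_pe^{g/\lambda}$, with $\lambda\ge2K\theta$. Lemma 2 gives
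$$F_\lambda(f)\le F_\lambda(f_U)+\frac q{2\lambda}\sum_{S\notin H_1}w_S^2.$$
If $|w_S|>4K\theta$, then $\mathbb P(S\notin H_1)\le4\theta^2/w_S^2$. So in every case, $w_S^2\,\mathbb P(S\notin H_1)\le16K^2\theta\phi_S$.

Among the vertices covered by $H_1$, greedily choose at least $|H_1|/(q(\Delta+1)^3)$ at pairwise distance at least four. Their closed neighborhoods $V_i$ are disjoint and non-adjacent. After fixing all other variables, $f_U$ becomes a constant plus $\sum_if_i(x_{V_i})$.

Every clique containing $i$ lies in $V_i$. So $f_i$ retains a nonconstant coefficient of magnitude at least $K\theta$, and its maximum and minimum differ by at least $2K\theta$. Hence
$$\mathbb Ee^{(f_i-\max f_i)/\lambda}\le1-2^{-\Delta-1}(1-e^{-2K\theta/\lambda})\le\exp(-2^{-\Delta-1}K\theta/\lambda).$$
It follows that $F_\lambda(f_U)\le\max f_U-c_1K\theta|H_1|$, and therefore
$$F_\lambda(f)\le\mathbb E\big[\max f_U-c_1K\theta|H_1|\big]+\frac{8qK^2\theta}{\lambda}\phi(\mathcal S).\tag{2}$$

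Choose $K$ with $c_1K\ge C_1C_2$ and $K^2\ge8\kappa C_1C_2$, and set $\lambda=64q\kappa K^2\theta$. Then (1), (2) and F1 give
$$\mathbb Ef(\hat x)\ge F_\lambda(f)-\theta\ge J(\pi)-\lambda\,\mathrm{KL}(\pi\|p)-\theta.$$
Splitting one dataset into three batches changes only the constant. ∎

### B.3 Proof of Theorem 2

We again use three batches of size $n$. Let $m=\lfloor c_Dn/\log(e+d/n)\rfloor$, which may be zero. Let $f^{[m]}$ keep the $m$ largest coefficients of $f$ in absolute value, and put $\tau_m=\|f-f^{[m]}\|$.

**Algorithm.** On batch 1, fit $\tilde f$ by least squares over $m$-sparse coefficient vectors in the unit ball. Let $\hat\sigma$ be the root mean square of $r=f-\tilde f$ on batch 2, and set $\theta=16\hat\sigma/\sqrt n+1/n$. Compute $s$ from batch 3 as in Lemma 4, and round it by Lemma 1.

**Its value.** We have $|\mathcal S|\le qd$. For small $c_D$, Lemma 2, F2 and a union bound over supports show that, with probability at least $3/4$, every $2m$-sparse $g$ has empirical norm $\|g\|_n\ge\|g\|/2$. By Markov's inequality, $\|f-f^{[m]}\|_n\le2\tau_m$ with probability at least $3/4$. On both events, $\|\tilde f-f^{[m]}\|\le8\tau_m$, so $\|r\|\le9\tau_m$.

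Always $\|r\|\le2$. By F2, $\hat\sigma\in[\|r\|/2,2\|r\|]$ except with conditional probability $2e^{-c_Dn}$. When this holds, $\beta\le1/8$ and $\theta\le65/\sqrt n$. When it fails, we still have $\beta\le2\sqrt n$. Since $\Psi_\theta$ is nonincreasing in $\theta$, Lemmas 1 and 4 give
$$\kappa\,\mathbb Ef(\hat x)\ge\Psi/16-C_D/\sqrt n,\qquad\Psi=\Psi_{\theta_*},\quad\theta_*=288\tau_m/\sqrt n+1/n.\tag{3}$$

For every integer $k\ge0$,
$$\Psi\ge\min\{\sqrt{k+1}\,\tau_k,\ \tau_k^2/\theta_*\}.\tag{4}$$
Indeed, let $z$ be the $(k+1)$-st largest $|w_S|$, or zero if there is none. If $z\le\theta_*$, then $\Psi\ge\tau_k^2/\theta_*$. Otherwise $\Psi\ge(k+1)z$ and $\Psi\ge\tau_k^2/z$, and we take the geometric mean.

For large $n$, (4) with $k=0$ gives $\Psi\ge1/2$. So (3) yields $\mathbb Ef(\hat x)\ge\Psi/(32\kappa)$.

**The benchmark.** Either $\theta_*\le2/n\le4\Psi/n$, or $\theta_*\le576\tau_m/\sqrt n$. In the second case, (4) with $k=m$ gives $\Psi\ge\sqrt{m+1}\,\tau_m/576$. In both cases,
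$$\theta_*\le C\Psi/\sqrt{n(m+1)}\le C_D\Psi/T.$$
The coefficients above $\theta_*$ in magnitude have $\ell_1$ norm at most $\Psi$. The others have squared $\ell_2$ norm at most $\theta_*\Psi$. By Lemma 2 and F1,
$$B_N(f)\le\Psi+\sqrt{2q\theta_*\Psi\log N}\le\Psi\big(1+C_D\sqrt{(\log N)/T}\big).\qquad∎$$

### B.4 Imitating Noise with Exact Labels

Put $M=\lfloor d/3\rfloor$, with $d\ge Cn$. A *floor of size $\gamma$* is a function $g(x)=\gamma\sqrt{2/M}\sum_ig_ix_i$ on $M$ reserved variables, with independent standard normal $g_i$.

**Lemma 5.** *Let $f=f_0+g$, where $f_0$ is independent of the floor $g$ and does not use its variables. For every algorithm $\hat x$, there is an algorithm $\hat x'$ that sees only the other variables and the labels $f_0(x^j)+\gamma\zeta_j$, such that*
$$\mathbb Ef(\hat x)\le\mathbb Ef_0(\hat x')+\gamma\sqrt{2n}+4e^{-cd}\,\mathbb E\|f_0\|_\infty.$$

*Proof.* Let $X$ be the $n\times M$ matrix of reserved inputs. Given $f_0$ and the data, the posterior mean of $(g_i)$ is its projection onto the row space of $X$. This has expected squared norm at most $n$, so $\mathbb Eg(\hat x)\le\gamma\sqrt{2n}$.

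The algorithm $\hat x'$ draws $X$ itself. By F2, $2XX^\top/M\succeq I$ except with probability $2e^{-cd}$. On that event it adds $\mathcal N(0,\gamma^2(2XX^\top/M-I))$ to its labels and runs $\hat x$. This reproduces the law of the exact labels given $f_0$ and the inputs. ∎

**Lemma 6 (Soft covering).** *Let $X$ be uniform on $\{\pm1\}^{n\times b}$, and let $V$ be a uniformly chosen column. Let $Y=aV+Q$, where $Q$ is independent of $(X,V)$ and has i.i.d. coordinates. Put $\eta(y)=\mathbb E[V_1\mid Y_1=y]$ and $\rho=\mathbb E\eta(Y_1)^2$. Then $I(X;Y)\le(1+\rho)^n/b$. Moreover:*

*(i) $\rho\le a^2/\gamma^2$ if $Q_1$ has an independent summand $\gamma\zeta$;*

*(ii) $\rho\le8/m$ if $Q_1$ has an independent summand $\frac a2\Sigma$, where $\Sigma$ is a sum of $m\ge4$ independent uniform signs.*

*Proof.* The density of $Y$ given $X$, relative to its marginal, is the average over the columns $v$ of $\prod_j(1+v_j\eta(Y_j))$. For fixed $Y$ and uniform $X$, these $b$ products are independent, with mean $1$ and second moment $\prod_j(1+\eta(Y_j)^2)$. So the $\chi^2$ divergence from independence is at most $(1+\rho)^n/b$, and it bounds the mutual information.

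By Jensen's inequality, removing independent noise can only increase $\rho$, so we may keep only the stated summand. In (i), $\rho=\mathbb E\tanh(a^2/\gamma^2+a\zeta/\gamma)\le a^2/\gamma^2$, since $\tanh$ is odd and 1-Lipschitz. In (ii), put $z=2V_1+\Sigma$. The ratio of the two binomial probabilities gives
$$|\eta|=\frac{2(m+1)|z|}{m(m+2)+z^2}\le\frac{2|z|}m.$$
Hence $\rho\le4(m+4)/m^2\le8/m$. ∎

To *hide* a weight $a$, we allot it a private block of $b$ variables and use the term $ax_i$, with $i$ uniform in that block.

In the next two proofs, the final prior is conditioned on each Gaussian coefficient vector having squared norm at most $2M$. The excluded event has probability at most $2e^{-cd}$, and $\mathbb E\|f\|_\infty^2$ is polynomial in $d$. So this conditioning, like the last term of Lemma 5, changes the expected values of $f(\hat x)$ and $B_N(f)$ by $O(1/n)$. We compute with the unconditioned prior.

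### B.5 Proof of Theorem 3

**Construction.** Set
$$m=\max\Big\{4,\Big\lceil\frac{9n}{\log(d/n)}\Big\rceil\Big\},\quad\ell=\frac nm,\quad L=\lceil2\log_2\ell\rceil,\quad b=\lceil Le^{8\ell}\rceil,\quad\gamma=\frac{\sqrt m}\ell.$$
For large $C$, we have $\ell\ge5$, $\ell\asymp\Lambda$, and $3mLb\le ne^{9\ell}\le d$. Let $f=h+u+g$, where the three parts use disjoint variables:

- the mask $h$ hides $m$ copies of each of the weights $2^{-1},\dots,2^{-L}$;
- the signal is $u=\tau M^{-1/2}\sum_iv_ix_i$ on $M$ variables, with $v$ standard normal and $\tau^2\le m/10$;
- $g$ is a floor of size $\gamma$.

Then $\max h\le m$ and $\|h\|^2\in[m/4,m/3]$. After conditioning, $f/\sqrt m\in\mathcal F_{\mathcal G}$.

By Lemma 5, consider an algorithm that sees inputs $X$ and labels $y=u(X)+Z$, where $Z=h(X)+\gamma\zeta$. The coordinates of $Z$ are i.i.d., and each $y_j$ has the law of $Z_1+\tau\zeta'$. Therefore
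$$I(v;X,y)=\mathsf h(y\mid X)-\mathsf h(Z\mid X)\le n\big[\mathsf h(Z_1+\tau\zeta')-\mathsf h(Z_1)\big]+I(X;Z).\tag{5}$$

**The mask is nearly independent of the inputs.** Order the blocks $X_1,\dots,X_{mL}$ by decreasing weight. Let $Z^{(k)}$ be $Z$ with the contributions of the blocks before $k$ removed. Revealing those blocks and their hidden positions gives
$$I(X_k;Z\mid X_{<k})=I(X_k;Z,X_{<k})\le I(X_k;Z^{(k)}).$$
A weight above the last level is followed by $m$ copies of half that weight. A weight $a$ on the last level has $a^2/\gamma^2\le1/m$. So Lemma 6 applies with $\rho\le8/m$, and the chain rule gives $I(X;Z)\le mLe^{8\ell}/b\le m$.

**The mask is smooth.** Let $R$ be an independent copy of $2^{-L}U_m$. It supplies the missing binary digits, so $Z_1+R$ has the law of $U_m+\gamma\zeta$. By F3,
$$\mathsf h(Z_1+\tau\zeta')\le\mathsf h(Z_1+R+\tau\zeta')\le\mathsf h(Z_1+R)+C\tau^2/m.$$
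By data processing,
$$\mathsf h(Z_1+R)-\mathsf h(Z_1)=I(R;Z_1+R)\le I(R;R+\gamma\zeta)\le\frac{\mathrm{Var}\,R}{2\gamma^2}\le\ell^{-2}.$$
Thus (5) is at most $C\ell\tau^2+2m$.

**The two values.** At a design independent of $v$, the signal has law $\mathcal N(0,\tau^2)$. So F1 gives $\mathbb Eu(\hat x')\le\tau\sqrt{2I(v;X,y)}$. Using Lemma 5 and $2\tau\sqrt m\le\tau^2\sqrt\ell+m/\sqrt\ell$, we obtain
$$\mathbb Ef(\hat x)\le\max h+C\big(\tau^2\sqrt\ell+m/\sqrt\ell\big).\tag{6}$$
Lemma 3(a), applied with $\min\{N,\lfloor e^{M/16}\rfloor\}$ designs, gives
$$\mathbb EB_N(f)\ge\mathbb EB_N(u)\ge c\tau\sqrt{\log N}\qquad(2\le N\le2^d).\tag{7}$$

For part (a), take $\tau^2=m/(10\sqrt\ell)$. Then (6) is at most $Cm$. Its ratio to (7) is at most $C\sqrt{m\sqrt\ell/\log N}$, and $m\sqrt\ell\asymp T$. The objective $f=x_1$ shows that the ratio is also at most $2$.

For part (b), the hypothesis makes $\log N$ at least a large multiple of $mL$. Apply Lemma 3(b) to the $mL$ hidden variables, and then (7) with $\lfloor\sqrt N\rfloor$ designs. This gives
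$$\mathbb EB_N(f)\ge\max h+c\tau\sqrt{\log N}-m/\sqrt\ell.$$
Take $\tau=c'\sqrt{(\log N)/\ell}$ with $c'$ small, which is allowed because $\log N\le n$. Subtracting (6) leaves at least $(c''\log N-Cm)/\sqrt\ell\ge c''(\log N)/(2\sqrt\ell)$. Dividing by $\sqrt m$ proves the claim. ∎

### B.6 Proof of Theorem 4

**Construction.** We may assume that $\mathcal G$ is a star with hub $x_0$ and $d\ge e^n$ vertices. Set
$$t=\lceil\log n\rceil,\quad r=\Big\lfloor\frac{c\log N}{\log^2n}\Big\rfloor\ge1,\quad m=2rt,\quad L=\lceil4\log_2n\rceil,\quad\gamma=\frac1n.$$
Define two lists $a^\pm$ of $k=mL+rt$ nonnegative weights. Both contain $m$ copies of each of $2^{-1},\dots,2^{-L}$. They also contain $r$ copies of each of
$$\tfrac1{20}\sin(\omega_\pm+j\pi/t),\qquad0\le j<t,\qquad\omega_+=\tfrac\pi{2t},\quad\omega_-=0.$$
Summing the sines gives
$$\|a^+\|_1-\|a^-\|_1=\frac r{20}\tan\frac\pi{4t}\ge\frac r{40t}.\tag{8}$$
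For small $c$, we have $N\ge2^{4k+8}$ and $k\le n$.

Choose hidden positions $i_1,\dots,i_k$ in blocks of $b=10^4k2^n$ leaves, and put $h_\pm=\sum_la_l^\pm x_{i_l}$. With a uniform sign $s$, let
$$f_0=\frac{1+sx_0}2h_++\frac{1-sx_0}2h_-,\qquad f=f_0+g,$$
where $g$ is a floor of size $\gamma$. There are enough leaves for large $n$. Since $\|a^\pm\|_2^2\in[m/4,m/2]$, we have $f/\sqrt m\in\mathcal F_{\mathcal G}$ after conditioning.

**The two branches look alike.** Let $\nu_\pm$ be the law of $\sum_la_l^\pm\epsilon_l+\gamma\zeta$, for independent uniform signs $\epsilon_l$. Let $Y_\pm$ be the part coming from the sine weights.

For $1\le i<t$, the function $\sin^{2i}\omega$ is a trigonometric polynomial of degree $i$ in $2\omega$. So $\sum_j\sin^{2i}(\omega+j\pi/t)$ does not depend on $\omega$. Hence $Y_+$ and $Y_-$ have the same cumulants, and the same moments, up to order $2t-1$. Their variance is $rt/800$, and comparison with Gaussian moments gives $\mathbb EY_\pm^{2t}\le(2t-1)!!\,(rt/800)^t$.

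For a Borel set $A$, let $\Phi(z)=\mathbb P(z+U_m+\gamma\zeta\in A)$. The variable $U_m$ is a sum of $2t$ independent copies of $U_r$. By F3, the density of $U_r$ has total variation at most $\sqrt{12/r}$. Placing one derivative on each copy gives $|\Phi^{(2t)}|\le(12/r)^t$. By Taylor's theorem,
$$|\mathbb E\Phi(Y_+)-\mathbb E\Phi(Y_-)|\le\frac{2(12/r)^t(rt/800)^t}{2^t\,t!}\le2\Big(\frac{3e}{400}\Big)^t\le2n^{-3}.$$
Removing the digits beyond level $L$ changes each law by at most $2^{-L}\mathbb E|U_m|/\gamma\le n^{-2}$ in total variation. Thus $\mathrm{TV}(\nu_+,\nu_-)\le4n^{-2}$.

**The hub cannot be guessed.** Apply Lemma 6 with $Q=0$ and $a=1$ to each block, and then Pinsker's inequality. Replacing the $k$ hidden columns by independent uniform vectors changes their joint law with the inputs by at most $0.01$ in total variation. After this replacement, the labels seen by $\hat x'$ are independent given the inputs and $s$, with laws $\nu_{sx_0^j}$. So
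$$\mathbb P(\hat x'_0=s)\le\tfrac12+0.01+2/n\le0.6.$$
By (8) and Lemma 5,
$$\mathbb Ef(\hat x)\le\|a^+\|_1-\frac r{100t}+O(n^{-1/2}).$$
Lemma 3(b), applied to the hub and the hidden variables, gives $B_N(f)\ge\|a^+\|_1-O(1/n)$. After division by $\sqrt m$, the regret is at least $c\sqrt r/t^{3/2}$, as claimed. ∎

### B.7 Proof of Theorem 5

**Construction.** Take a maximum cut in a subgraph of minimum degree $D$. This gives a bipartite subgraph of minimum degree at least $k=\lceil D/2\rceil$, with sides $|A|\ge|B|\ge k$. Keep exactly $k$ edges at each $a\in A$, leaving $E=k|A|\ge k^2$ edges.

Define $\Phi(x)=E^{-1/2}(x_ax_b)_{ab}$ over these edges, and put $\Gamma(x,x')=\langle\Phi(x),\Phi(x')\rangle$. We first consider $f=\langle g,\Phi\rangle$ with $g$ standard normal.

Conditioning on the coordinates in $B$ shows that $\Gamma(x,x')$ is $(1/k)$-subgaussian. By Lemma 3(a),
$$\mathbb EB_N(f)\ge\big(1-2\sqrt{(\log N)/k}\big)\mu_N.\tag{9}$$

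**Reduction to a kernel sum.** Let $\Pi$ be the projection onto the span of the $\Phi(x^j)$. The posterior mean of $g$ is $\Pi g$, so every algorithm has value at most
$$V=\mathbb E\max_x\langle\Pi g,\Phi(x)\rangle.$$

Put $\delta=\sqrt{n/k}\le1/2$, and let $\mathbf K$ be the Gram matrix of the $\Phi(x^j)$. Its diagonal entries equal $1$. Its entries above the diagonal are pairwise independent, because $\mathbf K_{jl}$ depends only on the coordinatewise product of $x^j$ and $x^l$. Each has second moment $1/E$, and fourth moment at most $81/E^2$ by Bonami's inequality for quadratics. So $\|\mathbf K-I\|_F^2$ has mean at most $\delta^4$ and variance at most $162n^2/k^4$. It exceeds $\delta^2$ with probability at most $288/k^2$.

Outside that event, $\Pi\preceq(1-\delta)^{-1}\sum_j\Phi(x^j)\Phi(x^j)^\top$. The map $z\mapsto\max_x\langle z,\Phi(x)\rangle$ is convex, positively homogeneous, nonnegative and at most $\|z\|_2$. By Jensen's inequality, its Gaussian expectation increases with the covariance. So, with $\alpha\sim\mathcal N(0,I_n)$ independent of the inputs,
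$$V\le(1+\delta)\,\mathbb E\max_x\sum_j\alpha_j\Gamma(x,x^j)+288\sqrt n/k^2.\tag{10}$$

**Bounding the kernel sum.** Fix $\alpha$ and the data columns in $B$. Let $X^{(a)}$ be the $n\times k$ data matrix on the neighborhood $\partial a$ of $a$. Put $h_a=X^{(a)}x_{\partial a}/k$ and $\xi_a=(\alpha_jx_a^j)_j$. After optimizing over $x_A$, the maximum in (10) equals
$$\max_{x_B}\frac1{|A|}\sum_a|\langle\xi_a,h_a\rangle|.$$
For every $x_B$,
$$\mathbb E|\langle\xi_a,h_a\rangle|\le\|\alpha\|_\infty\|X^{(a)}\|_{\rm op}/\sqrt k.$$
By F4, the expected maximum of the centered sum is at most
$$\frac2E\sum_{b\in B}\mathbb E\Big|\sum_{a\sim b}\sum_j\alpha_jx_a^jx_b^j\Big|\le\frac{2\|\alpha\|_2}E\sum_{b\in B}\sqrt{\deg b}\le\frac{2\|\alpha\|_2}{\sqrt k}.$$
By F2, $\mathbb E\|X^{(a)}\|_{\rm op}\le(1+C\delta)\sqrt k$. Also $\mathbb E\|\alpha\|_\infty\le\sqrt{2\log2n}$ and $\mathbb E\|\alpha\|_2\le\sqrt n$. Substituting into (10) gives
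$$V\le(1+C\delta)\sqrt{2\log2n}.\tag{11}$$

**Normalization.** Finally, use the coefficient vector $w=g/\|g\|_2$, so that the objective lies in $\mathcal F_{\mathcal G}$. By reflection symmetry, its posterior mean is $\Pi w$. Since $\|g\|_2$ is independent of $w$, both $V$ and $\mathbb EB_N(f)$ are multiplied by the same factor $\sqrt E/\mathbb E\|g\|_2$. Dividing (11) by (9) proves the theorem. ∎
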